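# A Short Proof of Sandroni's Theorem on Bayesian and Maximum Likelihood Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni (2001) studies a dynamically complete economy in which agents with a common discount factor forecast many independent coins. Each coin is biased by a known amount in an unknown direction. His main theorem says that, as the number of coins grows, the first-period wealth of a Maximum Likelihood agent goes to zero almost surely if a Uniform Bayesian agent is present. This note gives an elementary, self-contained proof, for every sequence of coins and for the whole class of neutral forecasts in his theorem. As coins are added, preferences and the bounds on total dividends are held fixed, and the Bayesian's initial wealth stays bounded away from zero.

## 1. Introduction

A forecasting method matters for prices only if its users keep their wealth. Sandroni (2001) exhibits a complete market in which Maximum Likelihood fails this test. There are many independent coins, each either high or low, and each has been flipped a fixed number of times before trade begins. An agent who gives the two types equal prior odds ruins an agent who forecasts from the likelier type, even if every coin is in fact low. Why should a prior that may be false win whatever the truth is?

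The result is proposition 4 and corollary 4 of that paper. It covers all forecasts that treat the two faces of a coin alike and stay different from the Uniform Bayesian forecasts. The original proof, the only one I know, has two parts. The statistical part combines a symmetry argument, an entropy inequality of Lehrer and Smorodinsky (1996), and a strong law of large numbers for log likelihood ratios. (For general neutral forecasts these logarithms need not be uniformly bounded, so the last step needs further care.) The economic part is left to an analogy with a lemma of Sandroni (2000). That lemma concerns one fixed economy, whereas here the economy changes with the number of coins.

The proof below uses none of these three results. For each coin, the ratio of the two forecasts has mean exactly one, whatever the type of the coin. Its square root therefore has mean below one, and summing a geometric series ends the statistical part. The economic part is proved directly from the agents' optimality, using only concavity and first-order conditions. It needs no present values, transversality conditions or welfare weights. Together the two parts also give an exponential bound on the probability of keeping a given amount of wealth.

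The ingredients have a history. The symmetry is Sandroni's, who applies it to the expected logarithm in his equation 10.3. Taking square roots of likelihood ratios is the device of Kakutani (1948). That an invariant likelihood ratio has mean one under every parameter is familiar in invariant testing (see Pérez-Ortiz, Lardy, de Heide and Grünwald (2024)). Eaton and Sudderth (1999) show the special status, among invariant predictions, of the one derived from the Haar prior. The use of first-order conditions to relate survival to likelihood ratios follows Sandroni (2000) and Blume and Easley (2001). What is offered here is the short route through these ideas, with constants that do not depend on the number of coins.

Section 2 describes the coins and the economy. Section 3 states the economic lemma, and section 4 states the theorem. Section 5, which the theorem does not need, treats later periods and corrects a companion claim about non-uniform priors. Section 6 concludes, and the Appendix contains the proofs.

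## 2. The Uncertainty

Fix $x\in(0,0.5)$, and let $h=0.5+x$ and $l=0.5-x$. Coin $k$ has faces $a$ and $b$, and shows $a$ with probability $\lambda_k\in\{h,l\}$. All flips are independent. The sequence of types $\lambda=(\lambda_1,\lambda_2,\dots)$ is arbitrary, and $P^\lambda$ and $E^\lambda$ denote the resulting probability and expectation.

Coin $k$ is flipped $S\geq1$ times before trade, with outcome $\omega_k\in\{a,b\}^S$. Its outcome in period 1 is $r_k$. A *forecast* for coin $k$ is a probability $g_k(\cdot\mid\omega_k)$ on $\{a,b\}$. For the first $K$ coins, write $\omega^K=(\omega_1,\dots,\omega_K)$, $r^K=(r_1,\dots,r_K)$ and

$$g(r^K\mid\omega^K)=\prod_{k=1}^K g_k(r_k\mid\omega_k).$$

Given a finite string $z$ of flips of one coin, let $P^h(z)$ and $P^l(z)$ be its probabilities under the two types, and let $\bar P=0.5P^h+0.5P^l$. The *Uniform Bayesian forecast* is

$$g^{UB}(r\mid\omega)=\bar P(\omega,r)/\bar P(\omega).$$

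The *Maximum Likelihood forecast* $g^{ML}(a\mid\omega)$ is $h$, $0.5$ or $l$ according as $\omega$ contains more $a$'s than $b$'s, equally many, or fewer.

Let $z'$ be the string $z$ with $a$ and $b$ interchanged, so that $P^h(z')=P^l(z)$. Sandroni calls forecasts *neutral* if the probability of $a$ after any sample equals the probability of $b$ after any sample with the opposite counts. I use only the consequence

$$g_k(r'\mid\omega')=g_k(r\mid\omega)\quad\text{for all }k,\ \omega,\ r. \tag{2.1}$$

Forecasts are *different from Uniform Bayesian forecasts* if there is $\delta>0$ such that, for every $k$,

$$|g_k(a\mid\omega)-g^{UB}(a\mid\omega)|>\delta\quad\text{for some }\omega\in\{a,b\}^S. \tag{2.2}$$

Let $g^*$ denote any forecasts that satisfy (2.1) and (2.2). Both $g^{UB}$ and $g^{ML}$ satisfy (2.1). Moreover, $g^{ML}$ satisfies (2.2): after a sample consisting only of $a$'s, it gives $a$ probability $h$, and $g^{UB}$ gives strictly less.

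### 2.1. The Economy

In the economy with $K$ coins, the state in each period $t\geq1$ is the outcome of one flip of each coin. There are $I$ agents, one good, and $2^K$ trees in unit supply, initially owned by the agents. Let $p_t$ and $e_t$ be the vectors of prices and dividends. The total dividend always lies in $[\underline e,\bar e]$, where $\underline e>0$.

Agent $i$ chooses consumption $c^i_t$ and share holdings $y^i_t$, for $t\geq0$, subject to

$$c^i_t+p_ty^i_t\leq w^i_t\equiv(p_t+e_t)y^i_{t-1},\qquad w^i_t\geq0,\qquad c^i_t\geq0 .$$

His belief $P^i$ gives positive probability to every finite history $s_t$. He *forecasts according to* $g$ if $P^i$ gives the period 1 state $r^K$ probability $g(r^K\mid\omega^K)$. His beliefs about later periods are otherwise unrestricted.

All agents have the discount factor $\beta\in(0,1)$. The utility function $u^i$ is strictly increasing, strictly concave and continuously differentiable, and $(u^i)'(c)\to\infty$ as $c\to0$. In an *equilibrium*, after every history, each agent's plan maximizes his expected discounted utility, and the markets for the good and for the trees clear. Markets are *dynamically complete*: after every history, the matrix of next-period payoffs $p_{t+1}+e_{t+1}$ is invertible.

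I call $I$, $\beta$, $u^1,\dots,u^I$, $\underline e$ and $\bar e$ the *primitives*. They do not vary with $K$. Everything else, including the choice of equilibrium, may depend on $K$ and $\omega^K$.

## 3. Basic Concepts

**Definition 1.** Agent $i$ *vanishes in period 1*, on a given realization of all the coins, if his wealth $w_1^{i,K}$ in the economy with $K$ coins tends to zero as $K\to\infty$.

The next lemma is all the economics that the theorem needs.

**Lemma 1.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)>0$, depending only on $\varepsilon$ and the primitives, with the following property. In every equilibrium, for all agents $i,j$ and every history $s_t$ with $t\geq1$,*

$$w^j_0\geq\varepsilon\ \text{ and }\ w^i_t(s_t)\geq\varepsilon\quad\Longrightarrow\quad \frac{P^i(s_t)}{P^j(s_t)}\geq\frac1{C(\varepsilon)^2}.$$

**Proof:** In the Appendix.

The idea is that a wealthy agent can always buy a fraction of every tree and live on the dividends. So he never lets his marginal utility become very high. It cannot be very low either, because the total dividend is bounded. Two agents whose marginal utilities are bounded in this way, and who face the same price for a claim on $s_t$, must give $s_t$ comparable probabilities.

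For a fixed economy, the lemma recovers the vanishing half of the selection lemma of Sandroni (2000). The point here is that $C(\varepsilon)$ does not depend on the number of states.

## 4. Main Results

Let

$$L_K=\frac{g^*(r^K\mid\omega^K)}{g^{UB}(r^K\mid\omega^K)},\qquad \rho=1-\tfrac12\,l^{S+1}\left(\sqrt{1+\delta}-1\right)^2<1 .$$

**Proposition 1.** *Let $g^*$ satisfy (2.1) and (2.2); for instance, let $g^*=g^{ML}$. For every $S\geq1$ and every $\lambda\in\{h,l\}^\infty$,*

$$E^\lambda\sqrt{L_K}\leq\rho^K\quad\text{for all }K,\qquad\text{and}\qquad L_K\to0\quad P^\lambda\text{-a.s.}$$

**Proof:** In the Appendix.

Renaming the faces of a coin turns a high coin into a low one, but leaves the ratio of two neutral forecasts unchanged. As far as this ratio is concerned, each type might as well have been drawn with equal odds. In that case the Uniform Bayesian forecasts are correct, and $L_K$ is a product of independent fair bets. Such a product tends to zero when the bets remain risky.

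**Corollary 1.** *Assume that agent $i$ forecasts according to $g^*$, that agent $j$ forecasts according to $g^{UB}$, and that agent $j$'s initial wealth is at least some $\underline w>0$ for all $K$ and $\omega^K$. For every choice of equilibria, every $S\geq1$ and every $\lambda$, agent $i$ vanishes in period 1, $P^\lambda$-almost surely. Moreover, for $0<\varepsilon\leq\underline w$,*

$$P^\lambda\left(w_1^{i,K}\geq\varepsilon\right)\leq C(\varepsilon)\,\rho^K. \tag{4.1}$$

**Proof:** By lemma 1, $w_1^{i,K}\geq\varepsilon$ implies $\sqrt{L_K}\geq1/C(\varepsilon)$. Hence $w_1^{i,K}\to0$ whenever $L_K\to0$, and (4.1) is Markov's inequality. ■

Proposition 1 and corollary 1 contain Sandroni's proposition 4 and corollary 4.

**Remark 1.** Sandroni leaves implicit how the economies for different $K$ are related. I have made explicit that the primitives are fixed and that the Bayesian's initial wealth is bounded below. His corollary needs such conventions. With two log-utility agents, total wealth is the total dividend divided by $1-\beta$, and $w^i_1/w^j_1=L_K\,w^i_0/w^j_0$. For Maximum Likelihood, $L_K\geq(l/h)^K$. So agent $i$ would not vanish if the Bayesian's initial share shrank like $(l/h)^K$, or if the total dividend grew like $(h/l)^K$.

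## 5. Extensions

Assume, in corollary 1, that agents $i$ and $j$ use Maximum Likelihood and the Uniform Bayesian model in every period. Then (4.1) holds for $w_t^{i,K}$, for every $t\geq1$, with the same constants. Indeed, the likelihood ratio of coin $k$ up to period $t$ is still unchanged when the faces are interchanged, so its distribution can be computed under $\bar P$. Under $\bar P$, each factor after the first has conditional mean one, so its square root has conditional mean at most one. The bound $\rho^K$ therefore persists, and lemma 1 applies at date $t$. This proves remark 1 of Sandroni (2001), which is stated there without proof.

Proposition 5 of that paper is a separate claim, meant to show that only the uniform prior dominates Maximum Likelihood. Let $g^\pi$ be the Bayesian forecast when each coin is high with prior probability $\pi$. The claim is that, for $S=1$ and every $\pi\neq0.5$, some $x$ and $\lambda$ make $g^\pi/g^{ML}$ tend to zero almost surely. I do not reprove it, because it is false for $\pi$ near $0.5$.

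**Proposition 2.** *Let $S=1$ and $0.48\leq\pi\leq0.52$. For every $x\in(0,0.5)$ and every $\lambda$,*

$$\frac{g^{ML}(r^K\mid\omega^K)}{g^{\pi}(r^K\mid\omega^K)}\to0\quad P^\lambda\text{-a.s.}$$

**Proof:** In the Appendix.

The slip in the original computation is that the Maximum Likelihood forecasts are entered as $0.5\pm y$, where $y=\pi-0.5$, instead of $0.5\pm x$. It does not affect the main theorem.

## 6. Conclusion

In the coin economy, any neutral forecast is a fair bet against the Uniform Bayesian forecast, whatever the coins are. Compounding many such bets, each with a risk bounded away from zero, sends the likelihood ratio to zero. With complete markets, a common discount factor, fixed primitives and a Bayesian whose initial wealth is bounded below, wealth goes to zero with it.

## 7. Appendix

**Proof of proposition 1:** For a string $z=(\omega,r)$, let $R_k(z)=g_k^*(r\mid\omega)/g^{UB}(r\mid\omega)$. By (2.1), $R_k(z')=R_k(z)$. Since $P^h(z')=P^l(z)$, the ratio $R_k$ has the same distribution under $P^h$ and $P^l$, and hence under $\bar P$. So, whatever the type of coin $k$,

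$$E^\lambda R_k=\sum_{\omega,r}\bar P(\omega,r)R_k(\omega,r)=\sum_\omega\bar P(\omega)\sum_r g_k^*(r\mid\omega)=1 .$$

By (2.2), $g_k^*(r\mid\omega)>g^{UB}(r\mid\omega)+\delta$ for some $\omega$ and one of the two faces $r$. This string has probability at least $l^{S+1}$, and $R_k>1+\delta$ on it. Therefore,

$$1-E^\lambda\sqrt{R_k}=\tfrac12E^\lambda\left(\sqrt{R_k}-1\right)^2\geq1-\rho .$$

By independence, $E^\lambda\sqrt{L_K}\leq\rho^K$. Thus $\sum_K\sqrt{L_K}$ has finite expectation. It is then finite almost surely, and its terms tend to zero. ■

**Proof of lemma 1:** Nobody consumes more than $\bar e$, so every marginal utility is at least $m\equiv\min_i(u^i)'(\bar e)>0$.

*Step 1. An agent with wealth at least $\varepsilon$ has marginal utility at most some $M$ that depends only on $\varepsilon$ and the primitives.*

Fix a history and an agent with wealth $w>0$, consumption $c$ and utility function $u$. Let $W$ be total wealth, which is the value of all the trees with their current dividends, and let $\phi=w/W$. The agent can afford to consume $w/2$ now, hold the fraction $\phi/2$ of every tree forever, and consume $\phi\underline e/2$ in each later period. In particular, his equilibrium utility is finite.

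Mix this plan, with weight $\eta$, into his equilibrium plan. The mixture is feasible because the constraints are linear. By concavity, it lowers utility in each later period by at most $\eta\,[u(\bar e)-u(\phi\underline e/2)]$. So optimality requires

$$u\big(c+\eta(w/2-c)\big)-u(c)\leq\eta D(\phi),\qquad D(\phi)\equiv\frac{\beta}{1-\beta}\max_i\left[u^i(\bar e)-u^i(\phi\underline e/2)\right].$$

Divide by $\eta$ and let $\eta\to0$. This gives $c>0$, because $u'(0+)=\infty$, and

$$(w/2-c)\,u'(c)\leq D(\phi). \tag{7.1}$$

The function $D$ is positive and decreasing on $(0,1]$. The richest agent has $\phi\geq1/I$, so (7.1), applied to him, gives

$$W\leq\bar W\equiv2I\left(\bar e+D(1/I)/m\right).$$

Now take any agent with $w\geq\varepsilon$. Either $c\geq\varepsilon/4$, so that $u'(c)\leq u'(\varepsilon/4)$, or (7.1) gives $u'(c)\leq4D(\varepsilon/\bar W)/\varepsilon$. Let $M$ be the largest of these bounds over the agents.

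*Step 2. Comparing the two agents.*

By completeness, after any history there is a portfolio that pays one unit in a chosen next state and nothing in the others. Its price is positive, since otherwise agent $j$ could raise his finite utility for free. Every portfolio is a combination of these, and wealth is never negative. So agent $i$, whose wealth is positive at $s_t$, has positive wealth at every earlier date along $s_t$, including date 0.

Rolling these portfolios over along $s_t$ produces a claim to one unit at $s_t$. Let $q>0$ be its cost in period 0. Its value is positive along $s_t$ and zero elsewhere. Agent $j$ can buy a small amount of it out of his period 0 consumption and consume the payoff. Agent $i$ can sell a small amount, consume the proceeds, and repay out of his consumption at $s_t$, keeping his wealth nonnegative throughout. Neither trade is profitable. By step 1, applied to agent $j$ in period 0 and to agent $i$ at $s_t$,

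$$\beta^tP^j(s_t)\,m\leq qM\qquad\text{and}\qquad q\,m\leq\beta^tP^i(s_t)\,M .$$

Eliminating $q$ proves the lemma with $C(\varepsilon)=M/m$. ■

**Proof of proposition 2:** Assume that coin $k$ is low. The other case is the same, with the faces interchanged and $\pi$ replaced by $\bar\pi\equiv1-\pi$. Let

$$d=h-l,\qquad A=\pi h+\bar\pi l,\qquad U=\pi h^2+\bar\pi l^2,\qquad V=\pi l^2+\bar\pi h^2 .$$

The strings $aa$, $ab$, $ba$, $bb$ have probabilities $l^2$, $lh$, $lh$, $h^2$. On them, the ratio $R_k=g^{ML}(r_k\mid\omega_k)/g^\pi(r_k\mid\omega_k)$ takes the values

$$1+\frac{\bar\pi ld}{U},\qquad\frac Ah,\qquad\frac{1-A}h,\qquad1+\frac{\pi ld}{V}.$$

Since $\log(1+v)\leq v$, $A(1-A)\leq1/4$ and $2h=1+d$,

$$E^\lambda\log R_k\leq l\,\big[dF-(1+d)\log(1+d)\big],$$

where

$$F\equiv\frac{\bar\pi l^2}U+\frac{\pi h^2}V=1+\frac{\pi h^2(\pi-\bar\pi)d}{UV}.$$

By the Cauchy–Schwarz inequality, $UV\geq\pi\bar\pi(h^2+l^2)^2\geq\pi\bar\pi h^2/2$. Hence $F\leq1+2d\,|\pi-\bar\pi|/\bar\pi\leq1+d/6$. Also, $(1+d)\log(1+d)\geq d+d^2/4$ on $[0,1]$, because the second derivative of the left side is at least $1/2$ there. So $E^\lambda\log R_k\leq-ld^2/12$ for every $k$.

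The variables $\log R_k$ are independent and bounded in absolute value by $\log(h/l)$. By the strong law of large numbers, their sum tends to $-\infty$ almost surely. ■
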